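\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\card}{card}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The $H_\infty$ Cost of Moving Sensor Attacks: When Fusion Before Control Is Optimal and When the $2q$ Rule Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An automated vehicle can survive attacks on $q<N/2$ of its $N$ sensors by fusing their readings and passing the result to an $H_\infty$ controller. We ask whether this design loses performance, and whether $q$ attacked sensors cost the same as $2q$ deleted ones. We consider discrete-time linear plants, noise of finite but unknown energy, and arbitrary causal controllers. A memoryless fusion rule is lossless for every plant if and only if one set of $N-2q$ sensors is the least informative in all directions. This holds when the sensors measure the same variable, and an attack then costs exactly the $2q$ best sensors, however it moves. For general vector-valued sensors, the cost depends on how many sensors the attacker visits over time. For a fixed attacked set, the worst ratio between the optimal gains under attack and under deletion has order $\sqrt{1+q\ln(N/2q)/\ln(eN/(N-2q))}$, for all $N>2q$. If the attacker visits up to $2q$ sensors and the deleted set may vary, the order is $\sqrt{\ln\binom{N}{2q}}$. With $2q+1$ visited sensors there is no bound. We construct a fourth-order time-varying plant on which every deletion schedule allows gain $8$, while an attacker who moves twice rules out every finite gain. Over time-invariant plants of growing order, the ratio is unbounded.
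\end{abstract}

\section{Introduction}
The range sensors of a connected and automated vehicle can be spoofed from a distance, and redundancy is the usual defence. Yang and Lv \cite{YL} equip a vehicle with $N$ sensors for the same distance. At most $q<N/2$ of them are attacked at each instant, the attacked set may move, and the noise level is unknown. A memoryless rule fuses the readings. Its error is then treated as a disturbance in an $H_\infty$ design for cooperative adaptive cruise control (CACC). They show that this separation of fusion from control preserves stability. An $H_\infty$ design aims at the smallest gain, however, and a controller that kept all the raw readings could check them against the dynamics. It is therefore natural to ask what the smallest gain under attack is, and when the separated design attains it.

The literature on secure estimation suggests an answer, which we call the \emph{$2q$ rule}: attacking $q$ sensors is as harmful as deleting the worst $2q$. For a fixed attacked set, the rule decides whether the state can be reconstructed \cite{FTD,CWH}, and whether the estimation error can be kept bounded \cite{NM}. The closest quantitative result is that of Nakahira and Mo \cite[Theorem 2]{NM}. For a fixed attacked set and a known bound on the noise energy, they average a bank of observers. Their $H_\infty$ error bound contains the factor $\sqrt{\frac12\log\binom Nq}$, multiplied by a quantity that depends on the observers. Their converse is qualitative, and does not say whether such a factor is needed. Optimal estimation under Gaussian noise, which is a different problem, is studied in \cite{MSKDT}.

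We compare the optimal gains themselves, for control as well as estimation, in discrete time and with unknown noise energy. There are three results.
\begin{enumerate}
\item Theorem \ref{t1} characterizes the sensors for which separation is lossless. The sensors of \cite{YL} are among them. For these, the $2q$ rule is exact and moving gains the attacker nothing. With equal noise weights, the trimmed mean is an optimal fusion rule.
\item Theorem \ref{t2} determines, up to absolute constants and for all $N>2q$, how far the rule can fail when the attacker visits at most $q$, or at most $2q$, sensors in total. For a fixed attacked set and $N\ge3q$, a factor of the order found in \cite{NM} is unavoidable. Near the limit of resilience it is avoidable. For $N=2q+1$ that factor has order $\sqrt N$, whereas the true loss is bounded.
\item Theorem \ref{t3} shows that the loss is unbounded once the attacker can visit $2q+1$ sensors, still corrupting only $q$ at a time. For time-varying plants, the rule does not even predict whether a finite gain exists. This already happens for $N=3$ and $q=1$.
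\end{enumerate}

Several of our tools are classical. Kirszbraun's theorem \cite{K} was used to build stable decoders for compressed sensing in \cite{CDPW}. Our formula for the attack-free gain is a form of Arveson's distance formula \cite{A}. The use of convex potentials in worst-case filtering follows \cite{KWH}. We also use Maurey's sampling argument \cite{P} and the doubling trick of online learning. The lower bounds release hidden bits one at a time, as in Littlestone's mistake trees \cite{L}. The main new steps are an approximate linearity property of the explanations of attacked data (Lemma \ref{l4}) and the plant of Theorem \ref{t3}.

Section II contains two extension results. Section III gives the model and reduces control to estimation. Sections IV, V and VI prove the three theorems. Examples follow in Section VII, and Section VIII concludes.

\section{Preliminaries}
\subsection{Notation}
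The Euclidean norm is $|\cdot|$. For a sequence $v$, we put $\|v\|_t^2=\sum_{\tau=0}^t|v(\tau)|^2$, with $\|v\|_{-1}=0$, and $\|v\|=\sup_t\|v\|_t$. The space $\ell_2$ consists of the sequences with $\|v\|<\infty$. A $k$-set is a subset of $\{1,\dots,N\}$ with $k$ elements. For a finitely supported signed measure $\delta$, we write $\delta[g]=\sum_\theta\delta(\theta)g(\theta)$ and $\|\delta\|_1=\sum_\theta|\delta(\theta)|$. Its mass is $\delta[1]$.

\subsection{Extension results}
Kirszbraun's theorem \cite{K} states that a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space. The next lemma adapts its usual proof to sequential decisions.

\begin{lemma}\label{l1}
Let $c_0,c_1,\dots$ be affine maps from a convex set $\mathcal K$ into finite-dimensional Euclidean spaces, and let $\Psi:\mathcal K\to[0,\infty)$. Let $\mathcal K\supseteq\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ be convex sets such that $\Psi-\sum_{\tau\le t}|c_\tau|^2$ is convex on $\mathcal K_t$ for every $t$. Then $v(t)$ can be chosen, knowing only $\mathcal K_0,\dots,\mathcal K_t$, so that
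\[
\sum_{\tau\le t}|v(\tau)-c_\tau(\mu)|^2\le\Psi(\mu)\qquad\text{for all }t\text{ and all }\mu\in\mathcal K_t .
\]
\end{lemma}
\pf By induction, $g=\Psi-\sum_{\tau<t}|v(\tau)-c_\tau|^2$ is nonnegative on $\mathcal K_t$. The function $g-|c_t|^2$ is convex there, since it differs from the given convex function by an affine one. We need a point common to the balls with centres $c_t(\mu)$ and radii $\sqrt{g(\mu)}$, $\mu\in\mathcal K_t$. By compactness, it suffices to treat finitely many points $\mu_j$.

Let $v$ minimize $\max_j\{|v-c_t(\mu_j)|^2-g(\mu_j)\}$. By optimality, $v=\sum_j\alpha_jc_t(\mu_j)$ for convex weights $\alpha_j$ on the indices that attain the maximum. Put $\bar\mu=\sum_j\alpha_j\mu_j$, so that $v=c_t(\bar\mu)$. The maximum equals
\[
\sum_j\alpha_j\big(|c_t(\mu_j)|^2-g(\mu_j)\big)-|v|^2\le|c_t(\bar\mu)|^2-g(\bar\mu)-|v|^2=-g(\bar\mu)\le0 .
\]
\done

\section{System Description}
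Consider the plant
\begin{equation}\label{plant}
\begin{aligned}
x(t+1)&=Ax+B_1w+B_2u,\qquad x(0)=0,\\
z&=C_1x+D_{11}w+D_{12}u,\\
d&=C_2x+D_2w,\\
y_0&=C_0x+D_0w,\\
y_i&=H_id+\nu_i+\eta_i,\qquad i=1,\dots,N .
\end{aligned}
\end{equation}
Here $z$ is the performance output, $d$ is the vector of measured physical variables, and $y_0$ is a trusted channel, which may be absent. Sensor $i$ has noise $\nu_i$ and attack signal $\eta_i$. The sensor matrices $H_i$ are constant. The other matrices may depend on $t$. The total noise is $n=(w,\nu_1,\dots,\nu_N)\in\ell_2$. In a sampled model of the CACC loop of \cite{YL}, $d$ is the distance to the preceding vehicle, less the standstill distance, and $y_0$ collects the remaining measurements.

\begin{assumption}\label{a1}
We have $q\ge1$ and $k:=N-2q\ge1$. There are unknown sets $W(t)$ with $\card W(t)\le q$ such that $\eta_i(t)=0$ for $i\notin W(t)$. The attack signals are otherwise arbitrary.
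\end{assumption}

\begin{assumption}\label{a2}
From every state at every time, with $w=0$, some input makes $z$ square summable.
\end{assumption}

Both assumptions hold throughout. The second is satisfied by every stabilizable time-invariant plant. It is also satisfied by every \emph{estimation problem}, by which we mean that $B_2=0$ and $z$ is $u$ minus a linear function of $(x,w)$, called the target.

\begin{definition}[Gain under attack]
A controller is any deterministic rule that computes $u(t)$ from the readings up to time $t$. For $q\le p\le N$, let $\gamma_p$ be the infimum of those $\gamma$ for which some controller guarantees $\|z\|\le\gamma\|n\|$ for all $n\in\ell_2$ and all attacks with $\card\bigcup_tW(t)\le p$.
\end{definition}

Thus $p$ is the number of sensors that the attacker may visit. The case $p=q$ is a fixed attacked set, and $p=N$ is the attack model of \cite{YL}. The gain is an input--output notion. If $z$ contains $x$, a finite gain also gives $x\in\ell_2$.

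\begin{definition}[Gain under deletion]
A schedule is a sequence $\mathcal S=(S(t))$ of $k$-sets. Let $\gamma(\mathcal S)$ be the optimal gain when there is no attack, the controller knows $\mathcal S$, and it receives only $y_0(t)$ and $y_i(t)$, $i\in S(t)$. Let $\gamma^c$ be the maximum of $\gamma(\mathcal S)$ over constant schedules, and $\gamma^v$ the supremum over all schedules.
\end{definition}

In these terms, the $2q$ rule predicts $\gamma_q=\gamma^c$ and $\gamma_N=\gamma^v$. If some $n\in\ell_2$ admits no input with $z\in\ell_2$, all these gains are infinite. We exclude this trivial case.

The controller can compute $\xi(t+1)=A\xi+B_2u$, $\xi(0)=0$, and subtract the contribution of $\xi$ from its readings. We may therefore assume that it receives
\[
\tilde y_0=Y_0n,\qquad\tilde y_i=Y_in+\eta_i,
\]
where the $Y_i$ are causal linear maps that do not depend on $u$. A standard completion of squares now turns control into estimation.

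\begin{lemma}\label{l2}
There are linear maps $n\mapsto z^\circ(n)$ and $n\mapsto\zeta(n)$, and a causal linear map $u\mapsto v$, such that
\begin{equation}\label{split}
\|z\|^2=\|z^\circ(n)\|^2+\|v-\zeta(n)\|^2 .
\end{equation}
Both $v(t)$ and $\zeta(n)(t)$ lie in a finite-dimensional space $E_t$. Whatever the past inputs, a suitable $u(t)$ gives $v(t)$ any prescribed value in $E_t$.
\end{lemma}
\pf Let $V_t(\xi)$ be the infimum of $\sum_{\tau\ge t}|z(\tau)|^2$ from state $\xi$ at time $t$, with $w=0$. By Assumption \ref{a2}, it is a finite nonnegative quadratic form. Bellman's equation gives matrices $R_t,F_t$ with
\[
|C_1\xi+D_{12}u|^2+V_{t+1}(A\xi+B_2u)=V_t(\xi)+|R_t(u-F_t\xi)|^2 .
\]
Put $v(t)=R_t(u(t)-F_t\xi(t))$, and let $E_t$ be the range of $R_t$. Write $Uu$ for the output $z$ when $n=0$. Summation gives $\|v\|_t^2=\|Uu\|_t^2+V_{t+1}(\xi(t+1))$. Hence $\|Uu\|_t\le\|v\|_t\le\|Uu\|$, and $\|v\|=\|Uu\|$, whether finite or not.

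The space $\mathcal Z$ of square-summable outputs $Uu$ is thus isometric to $\{v\in\ell_2:v(t)\in E_t\}$, and so is closed. For each $n$, choose an input $u^\circ$ whose output $z^\circ(n)\in\ell_2$ is orthogonal to $\mathcal Z$. Let $\zeta(n)$ be the sequence $v$ generated by $u^\circ$. The output $z^\circ(n)$ is unique, and by the isometry so is $\zeta(n)$. Both are therefore linear in $n$. Now \eqref{split} follows from $z=z^\circ(n)+U(u-u^\circ)$.\done

In an estimation problem, $v=u$, $z^\circ=0$, and $\zeta(n)$ is the target.

Call $n$ \emph{invisible to $\mathcal S$ up to time $t$} if $(Y_in)(\tau)=0$ for all $\tau\le t$ and $i\in S(\tau)\cup\{0\}$. Every $n$ is invisible up to time $-1$.

\begin{lemma}\label{l3}
We have $\gamma(\mathcal S)\le\gamma$ if and only if
\begin{equation}\label{two}
\|z^\circ(n)\|^2+\|\zeta(n)\|_t^2\le\gamma^2\|n\|^2
\end{equation}
for every $t\ge-1$ and every $n$ invisible to $\mathcal S$ up to time $t$. Moreover, $\gamma^c\le\gamma_q$ and $\gamma^v\le\gamma_N$.
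\end{lemma}
\pf If $n$ is invisible up to time $t$, then $n$ and $-n$ give the same data, and hence the same $v$, up to time $t$. Averaging \eqref{split} over the two signs shows that a controller of gain $\gamma$ implies \eqref{two}.

Conversely, assume \eqref{two}. Let $\mathcal K_t$ be the affine set of noises that match the data up to time $t$. Put $c_t(n)=\zeta(n)(t)$ and $\Psi(n)=\gamma^2\|n\|^2-\|z^\circ(n)\|^2\ge0$. The quadratic form $\Psi-\|\zeta\|_t^2$ is nonnegative on $\mathcal K_t-\mathcal K_t$, so it is convex on $\mathcal K_t$. Lemma \ref{l1} and \eqref{split} give a controller of gain $\gamma$.

For the last claim, split the complement of $S(\tau)$ into $q$-sets $W_+(\tau)$ and $W_-(\tau)$, constant if $\mathcal S$ is constant. Under the noise $n$, inject $-2Y_in$ on $W_-$. Under $-n$, inject $2Y_in$ on $W_+$. If $n$ is invisible up to time $t$, the two sets of data agree up to time $t$. The same averaging gives \eqref{two} for every gain achievable under these attacks.\done

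\section{Lossless Sensor Fusion}
Let $H_S$ be the stack of the matrices $H_i$, $i\in S$, and let $H$ be the full stack.

\begin{definition}[Lossless fusion]
A fusion rule is a map $f$, together with a matrix $G$, such that
\[
|f(Hd+\nu+\eta)-Gd|\le|\nu|
\]
for all $d$, all $\nu$, and all $\eta$ supported on at most $q$ sensors. Let $\gamma[G]$ be the optimal gain from $(w,\omega)$ to $z$ for the attack-free plant with measurements $y_0$ and $Gd+\omega$. The rule is lossless if $\gamma[G]=\gamma_N$ for every plant equipped with the sensors $H_1,\dots,H_N$.
\end{definition}

The fused signal equals $Gd+\omega$ with $\|\omega\|\le\|\nu\|$. An attack-free controller therefore keeps its gain when it is fed this signal, so $\gamma_N\le\gamma[G]$. The number $\gamma[G]$ is the best gain that can be certified by treating the fusion error as a disturbance.

\begin{theorem}\label{t1}
A lossless fusion rule exists if and only if some $k$-set $S_*$ satisfies
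\begin{equation}\label{least}
H_{S_*}^\top H_{S_*}\preceq H_S^\top H_S\qquad\text{for every $k$-set }S .
\end{equation}
In that case one can take $G=H_{S_*}$, and every plant satisfies $\gamma^c=\gamma^v=\gamma_q=\gamma_N=\gamma[H_{S_*}]$.
\end{theorem}
\pf

\textbf{1) if:} Put $G=H_{S_*}$. Any two attack vectors $\eta,\eta'$ vanish on a common $k$-set $S$. Hence
\[
|G(d-d')|\le|H_S(d-d')|\le|(Hd+\eta)-(Hd'+\eta')| .
\]
The map $Hd+\eta\mapsto Gd$ is therefore well defined and $1$-Lipschitz. Any Kirszbraun extension of it is a fusion rule. Since $\gamma[G]$ is the gain of the constant schedule $S_*$, Lemma \ref{l3} gives
\[
\gamma[G]\le\gamma^c\le\gamma_q\le\gamma_N\le\gamma[G],\qquad\gamma^c\le\gamma^v\le\gamma_N .
\]

\textbf{2) only if:} Let $(f,G)$ be lossless. For a vector $a$, consider the static plant $d=aw$, $z=u-w$, with scalar $w$ and no trusted channel. By \eqref{two}, applied to the single sensor $G$, we have $\gamma[G]^2=1/(1+|Ga|^2)$.

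The same plant can be described by the scalar variable $w$ and the sensor matrices $H_ia$. These satisfy \eqref{least}, because finitely many real numbers have a least element. Part 1 gives $\gamma_N^2=1/(1+\min_S|H_Sa|^2)$. Hence $|Ga|=\min_S|H_Sa|$ for every $a$.

It follows that the matrices $H_S^\top H_S-G^\top G$ are positive semidefinite, and that their kernels cover the space. A real vector space is not a finite union of proper subspaces. One of these matrices is therefore zero, which gives \eqref{least}.\done

\begin{corollary}\label{c1}
Suppose that the sensors report $D_i=d+\sigma_i\nu_i+\eta_i$, with $d$ scalar and known weights $\sigma_i>0$. Let $\kappa$ be the sum of the $k$ smallest numbers $\sigma_i^{-2}$. Then $\gamma_q=\gamma_N$, and both equal the optimal gain with $y_0$ and one attack-free sensor $d+\kappa^{-1/2}\omega$. This sensor is realized by
\begin{equation}\label{rule}
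\hat d=\min_J\max_{J'}\frac{\sum_{i\in J\cap J'}\sigma_i^{-2}D_i}{\sum_{i\in J\cap J'}\sigma_i^{-2}},
\end{equation}
where $J$ and $J'$ range over the $(N-q)$-sets.
\end{corollary}
\pf Apply Theorem \ref{t1} with $H_i=1/\sigma_i$. It remains to show that $|\hat d-d|\le|\nu|/\sqrt\kappa$. Let $J_*$ be an attack-free $(N-q)$-set. By Cauchy--Schwarz, the weighted mean over any $k$ or more members of $J_*$ is within $|\nu|/\sqrt\kappa$ of $d$. Taking $J=J_*$ bounds $\hat d$ from above. Taking $J'=J_*$ bounds it from below.\done

\begin{remark}
For equal weights, \eqref{rule} discards the $q$ largest and the $q$ smallest readings and averages the rest. Such trimming is classical in fault-tolerant agreement \cite{DLPSW}. Corollary \ref{c1} says that no use of memory or of the plant model can improve on it in the $H_\infty$ sense.
\end{remark}

\section{Control with General Sensors}
Let $\Gamma_1$ and $\Gamma_2$ be the least constants such that
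\[
\gamma_q\le\Gamma_1\gamma^c,\qquad\gamma_{2q}\le\Gamma_2\gamma^v
\]
for all plants and sensors \eqref{plant} with the given $N$ and $q$. Define
\[
\rho_1=\sqrt{1+\frac{q\ln(N/2q)}{\ln(eN/k)}},\qquad\rho_2=\sqrt{\ln\binom N{2q}} .
\]

\begin{theorem}\label{t2}
For all $N>2q\ge2$ and $j=1,2$, we have $\rho_j/6\le\Gamma_j\le600\rho_j$. The lower bounds hold already for stable time-invariant estimation problems with vector-valued sensors.
\end{theorem}

Both halves of the proof use the quantity
\[
h=\ln\frac{\binom Nk}{\binom{N-q}k}=\ln\frac{\binom Nq}{\binom{2q}q}=\sum_{i=0}^{q-1}\ln\Big(1+\frac k{2q-i}\Big).
\]
Since $1+k/q\le(1+k/2q)^2$, we have
\begin{equation}\label{h}
q\ln(N/2q)\le h\le2q\ln(N/2q).
\end{equation}

\subsection{Control strategy}
We treat the two cases together, with the following parameters:
\[
\begin{array}{llll}
p=q: & \gamma=\gamma^c, & \lambda=\ln(eN/k), & \bar h=h;\\[1mm]
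p=2q: & \gamma=\gamma^v, & \lambda=1, & \bar h=\ln\binom Nk .
\end{array}
\]
We may assume $\gamma<\infty$. When $p=q$, we take every attack pattern $W$ to be a constant $q$-set, and write $J$ for its complement.

A noise $n$ and an admissible pattern $W$ \emph{explain} the data up to time $t$ if $(Y_in)(\tau)=\tilde y_i(\tau)$ for all $\tau\le t$ and $i\notin W(\tau)$, including $i=0$. A \emph{hypothesis} is a triple $\theta=(n,W,S)$, where $\|n\|\le1$ and $S$ is a $k$-set that $W$ never meets. It is \emph{alive} at time $t$ if $(n,W)$ explains the data up to that time. We regard $n$ and $\zeta=\zeta(n)$ as functions of $\theta$.

The noises of two alive hypotheses differ by a noise that is invisible to some schedule, which is constant if $p=q$. By \eqref{two},
\begin{equation}\label{diam}
\|\zeta(n)-\zeta(n')\|_t\le2\gamma .
\end{equation}
Three or more hypotheses need not share $k$ unattacked sensors, so \eqref{two} does not apply to their linear combinations. The next lemma provides a substitute.

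\begin{lemma}\label{l4}
There is a map $\phi$ from hypotheses into a Hilbert space, independent of the data, such that $\|\phi\|^2\le2$ and $\|\delta[n]\|\le2\|\delta[\phi]\|$ for every finitely supported $\delta$. If $\delta$ has mass zero and is supported on hypotheses alive at time $t$, then
\begin{equation}\label{approx}
\|\delta[\zeta]\|_t\le\gamma\Big(7\|\delta[\phi]\|+\frac{26}{\sqrt\lambda}\|\delta\|_1\Big).
\end{equation}
\end{lemma}
\pf For $p=2q$, take $\phi=n$ and use \eqref{diam}. For $p=q$, take
\[
\phi=N^{-1/2}\big(\mathbf 1_{i\in J}\,(n,1)\big)_{i=1}^N\in(\ell_2\oplus\mathbb R)^N .
\]
Then $\|\phi\|^2\le2$. The bound on $\delta[n]$ follows from $n=(N-q)^{-1}\sum_i\mathbf 1_{i\in J}\,n$, from $N-q>N/2$, and from Cauchy--Schwarz.

Subtract from $\zeta$ its value at one fixed alive hypothesis, and call the result $\tilde\zeta$. By \eqref{diam}, $\|\tilde\zeta\|_t\le2\gamma$ on alive hypotheses. Put $L=\lceil\lambda\rceil$. Consider alive hypotheses $\theta_1,\dots,\theta_L$ and coefficients with $\sum_l|\alpha_l|=1$. The \emph{type} of sensor $i$ is $T_i=\{l:i\in J_l\}$. Call $i$ \emph{rare} if fewer than $k$ sensors have its type. At most $k2^L$ sensors are rare.

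Suppose that $i$ is not rare and that $l_0\in T_i$. The sets $J_l$, $l\in T_i$, share $k$ sensors. Hence $\sum_{l\in T_i}\alpha_l(n_l-n_{l_0})$ is invisible to a constant schedule. With $a=\sum_{l\in T_i}\alpha_l$, inequality \eqref{two} gives
\[
\Big\|\sum_{l\in T_i}\alpha_l\tilde\zeta_l\Big\|_t\le\gamma\Big\|\sum_{l\in T_i}\alpha_ln_l\Big\|+3\gamma|a|\le\sqrt{10}\,\gamma\Big\|\sum_{l\in T_i}\alpha_l(n_l,1)\Big\| .
\]
For a rare sensor, the left side is at most $2\gamma$. Each $l$ belongs to $T_i$ for exactly $N-q$ sensors $i$. Summing over $i$, dividing by $N-q$, and using Cauchy--Schwarz, we obtain
\begin{equation}\label{few}
\Big\|\sum_l\alpha_l\tilde\zeta_l\Big\|_t\le2\sqrt{10}\,\gamma\Big\|\sum_l\alpha_l\phi(\theta_l)\Big\|+\frac{4\gamma k2^L}N .
\end{equation}

Now normalize $\|\delta\|_1=1$. Draw the $\theta_l$ independently from $|\delta|$, and put $\alpha_l=\operatorname{sign}\delta(\theta_l)/L$. The sum on the left of \eqref{few} has mean $\delta[\tilde\zeta]=\delta[\zeta]$. The sum on the right has mean $\delta[\phi]$ and variance at most $2/L$. Taking expectations gives
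\[
\|\delta[\zeta]\|_t\le\gamma\Big(2\sqrt{10}\,\|\delta[\phi]\|+\frac{2\sqrt{20}}{\sqrt\lambda}+8e\,(2/e)^\lambda\Big),
\]
where we used $k/N=e^{1-\lambda}$. The maximum of $\sqrt\lambda\,(2/e)^\lambda$ is $(2e(1-\ln2))^{-1/2}<0.78$. Since $2\sqrt{20}<9$ and $8e\cdot0.78<17$, inequality \eqref{approx} follows.\done

\noindent\textit{Proof of the upper bounds in Theorem \ref{t2}:}

\textbf{1) Noise of norm at most one.} Let $\mathcal K$ be the set of finitely supported probability measures on hypotheses. Let $\mathcal K_t$ consist of those supported on hypotheses alive at time $t$. For $\mu\in\mathcal K$, let $\pi_S$ be the probability of the label $S$, and $\mu_S$ the corresponding conditional measure. Put $c_t(\mu)=\mu[\zeta](t)$ and
\[
\Psi(\mu)=900\gamma^2\Big(\|\mu[\phi]\|^2+\sum_S\pi_S\|\mu_S[\phi]\|^2+\frac2\lambda\sum_S\pi_S\ln\Big(\pi_S\binom Nk\Big)\Big),
\]
omitting the terms with $\pi_S=0$. The last sum is a relative entropy, so $\Psi\ge0$.

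We check the convexity required by Lemma \ref{l1}. Since $\Psi$ is continuous on each segment of $\mathcal K_t$, it suffices to differentiate twice at an interior point $\mu$ of a segment with direction $\delta$. Let $\delta_S$ be the restriction of $\delta$ to the label $S$, let $a_S$ be its mass, and put $\delta_S'=\delta_S-a_S\mu_S$. Labels with $\pi_S=0$ carry no part of $\delta$ and are omitted. Differentiation gives
\[
\tfrac12\Psi''=900\gamma^2\big(X^2+Y^2+Z^2/\lambda\big),\qquad
X=\|\delta[\phi]\|,\quad Y^2=\sum_S\frac{\|\delta_S'[\phi]\|^2}{\pi_S},\quad Z^2=\sum_S\frac{a_S^2}{\pi_S} .
\]
By Cauchy--Schwarz, $\sum_S\|\delta_S'[\phi]\|\le Y$ and $\sum_S|a_S|\le Z$.

The measure $\delta_S'$ has mass zero, and all its hypotheses match the data on $S$. Thus $\delta_S'[n]$ is invisible to the constant schedule $S$, and $\|\delta_S'[\zeta]\|_t\le2\gamma\|\delta_S'[\phi]\|$. The remainder $\bar\delta=\delta-\sum_S\delta'_S=\sum_Sa_S\mu_S$ has mass zero, with $\|\bar\delta\|_1\le Z$ and $\|\bar\delta[\phi]\|\le X+Y$. Applying \eqref{approx} to $\bar\delta$ gives
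\[
\|\delta[\zeta]\|_t^2\le\gamma^2\big(7X+9Y+26Z/\sqrt\lambda\big)^2\le806\gamma^2\big(X^2+Y^2+Z^2/\lambda\big)\le\tfrac12\Psi'' .
\]
This is the required convexity.

Let $v^0$ be the sequence given by Lemma \ref{l1}. Suppose that $(n,W)$ explains the data up to time $t$, with $\|n\|\le1$. Take $\mu$ uniform on the hypotheses $(n,W,S)$ with this $n$ and $W$. Its relative entropy term is at most $\bar h$, so $\Psi(\mu)\le900\gamma^2(4+2\bar h/\lambda)$. Therefore
\[
\|v^0-\zeta(n)\|_t\le\Lambda:=60\gamma\sqrt{1+\bar h/(2\lambda)} .
\]

\textbf{2) Unknown noise energy.} For $j\in\mathbb Z$, apply the same rule to $2^{-j}\tilde y$ and multiply the result by $2^j$. This gives a causal sequence $v^j$ with $\|v^j-\zeta(n)\|_t\le2^j\Lambda$ for every explanation up to time $t$ with $\|n\|\le2^j$.

Let $I_j$ be the set of times up to which such an explanation exists. These sets are initial segments, and they increase with $j$. Comparing $v^j$ and $v^{j+1}$ with a common explanation gives
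\[
\|\mathbf 1_{I_j}(v^j-v^{j+1})\|\le3\cdot2^j\Lambda .
\]
Put $v(t)=v^j(t)$ for the least $j$ with $t\in I_j$. If $t$ lies in every $I_j$, use $\lim_{j\to-\infty}v^j(t)$, which exists by the last inequality. This rule is causal.

If the true noise satisfies $\|n\|\le2^{j_*}$, then
\[
v-v^{j_*}=\sum_{j<j_*}\mathbf 1_{I_j}(v^j-v^{j+1}),
\]
so $\|v-\zeta(n)\|\le4\cdot2^{j_*}\Lambda$. Taking the infimum over such $j_*$ gives $\|v-\zeta(n)\|\le8\Lambda\|n\|$. Also $\|z^\circ(n)\|\le\gamma\|n\|$ by \eqref{two}. Hence \eqref{split} yields
\[
\gamma_p\le481\,\gamma\sqrt{1+\bar h/(2\lambda)} .
\]
For $p=q$, the square root is at most $\rho_1$ by \eqref{h}. For $p=2q$, it is at most $\sqrt{3/2}\,\rho_2$, because $\rho_2^2\ge\ln3>1$.\done

\subsection{Attack strategy}
A \emph{block} is an estimation problem with finitely many steps and zero initial state. In a block we let each sensor read any linear function of $(x,w)$, plus its noise. This fits \eqref{plant}, with $d$ the stack of these functions and $H_i$ selecting the $i$-th one. Readings and targets that we do not specify are zero.

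Every block has a stable \emph{time-invariant version}. At each instant, start a fresh copy of the block with its own noise and input coordinates, and let sensor $i$ report its readings of all running copies. Indexing the copies by age gives constant matrices, with $A$ nilpotent. Suppose that the block satisfies \eqref{two} for all schedules, or for all constant schedules. Summing over the copies shows that the time-invariant version does too. An attack on the block carries over by acting on the first copy and setting all other noise to zero.

We say that a schedule \emph{avoids} a pattern $W$ if $S(\tau)\cap W(\tau)=\emptyset$ for all $\tau$.

\begin{lemma}\label{l5}
Let $m=2^b$ with $b\ge1$. Suppose that we are given $m$ attack patterns of length $\ell$, of which every constant schedule avoids at most $L$. Then there is a stable time-invariant estimation problem with $\gamma^c\le\sqrt{L+1}$, on which attacks with these patterns force a gain of at least $\sqrt b$. If every schedule avoids at most $L$ of the patterns, then also $\gamma^v\le\sqrt{L+1}$.
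\end{lemma}
\pf It suffices to construct a block. Index the patterns $W_j$ by $j\in\{-1,1\}^b$. A disturbance $w\in\mathbb R^m$ enters at the first step and is stored. Put $\chi_r=\sum_jj_rw_j$ for $1\le r\le b$, and $\chi_0=0$. At step $\tau\le\ell$, sensor $i$ reads $\sqrt m\,w_j$ for every $j$ with $i\in W_j(\tau)$. At step $\ell+r$, the target is $\chi_r$ and every sensor reads $\chi_{r-1}$.

Let $n$ be invisible up to step $\ell+r$. Write $\nu'$ for the sensor noise of the first $\ell$ steps, and $\nu''$ for the rest. If $W_j$ is not avoided, then $-\sqrt m\,w_j$ is an entry of $\nu'$, and different $j$ give different entries. Hence $|\chi_r|\le\sqrt L\,|w|+\|\nu'\|$. The earlier targets have been read, so their squares sum to at most $\|\nu''\|^2$. This proves \eqref{two} with $\gamma^2=L+1$.

For the attack, let $w$ be the $j$-th unit vector and let $\nu=0$. The pattern $W_j$ lets the attacker set all readings of the first $\ell$ steps to zero. The estimate at step $\ell+r$ then depends only on $j_1,\dots,j_{r-1}$, while its target is $j_r$. For a given controller, choose these signs in turn so that every error has magnitude at least one. Then $\|z\|^2\ge b$ and $\|n\|=1$.\done

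\noindent\textit{Proof of the lower bounds in Theorem \ref{t2}:}

\textbf{1) A fixed attacked set.} Let $\lambda=\ln(eN/k)\ge1$. We first show that $\ln\binom Nk\le5\lambda h$. If $k\le2q$, then $\ln\binom Nk\le k\lambda$, and $h\ge(k/2)\ln2$ by \eqref{h}. If $k>2q$, then
\[
\ln\binom N{2q}\le2q\big(1+\ln(N/2q)\big)\le2(1+1/\ln2)\,h\le5h .
\]

Put $b=\lfloor h/(2\ln2)\rfloor$ and $L=\lfloor2\ln\binom Nk/h\rfloor$, so that $L+1\le11\lambda$. Draw $m=2^b\le e^{h/2}$ independent uniform $q$-sets. A given $k$-set avoids each of them with probability $e^{-h}$. The probability that some $k$-set avoids $L+1$ of them is at most
\[
\binom Nk(me^{-h})^{L+1}\le\binom Nke^{-h(L+1)/2}<1 .
\]
If $b\ge1$, then $b\ge h/3$, and Lemma \ref{l5} with $\ell=1$ gives $\Gamma_1^2\ge h/(33\lambda)$. The plant $d=0$, $z=u-w$ gives $\Gamma_1\ge1$, so the same inequality holds if $b=0$. Thus $\rho_1^2\le1+h/\lambda\le34\Gamma_1^2$.

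\textbf{2) At most $2q$ visited sensors.} Put $b=\lfloor\log_2\binom N{2q}\rfloor\ge1$, and choose $2^b$ distinct $2q$-sets $U_j$. Pattern $j$ will stay inside $U_j$. After an initial idle step, devote one step to each triple of indices, say $1,2,3$. Choose $i\in U_2\setminus U_1$, then a $q$-set $W_3\subseteq U_3\setminus\{i\}$, and then a $q$-set $W_1\subseteq U_1\setminus W_3$. Put $W_2=\{i\}$, and leave the other patterns empty at this step.

The three sets cover $2q+1$ sensors, so no $k$-set avoids them all. Lemma \ref{l5} with $L=2$ gives $\Gamma_2^2\ge b/3\ge\rho_2^2/5$.\done

\section{Attacks That Visit $2q+1$ Sensors}
The controller of Section V relies on the existence of $k$ sensors that are never attacked. One more visited sensor removes this guarantee, and the bound fails with it.

\begin{theorem}\label{t3}
Let $N>2q\ge2$.
\begin{enumerate}
\item There is a time-varying estimation problem of order four with $\gamma^v\le8$ and $\gamma_{2q+1}=\infty$. Its signals $w,u,z$ are scalar, its sensors take values in $\mathbb R^3$, and all its matrix entries have magnitude at most $2$.
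\item For every $c>0$, there is a stable time-invariant estimation problem, with dimensions depending on $c$, such that $\gamma^v\le8$ and $\gamma_{2q+1}\ge c$.
\end{enumerate}
In both cases, the attacker needs to change the attacked set only twice.
\end{theorem}
\pf For each $b\ge1$, we construct a block of order three that satisfies \eqref{two} with $\gamma=8$ for all schedules, and on which the attacker forces a gain of at least $\sqrt{b/32}$.

\textbf{1) The block.} Put $m=2^b$ and $K=6Nb$. Let $a_1,\dots,a_m\in\mathbb R^2$ be the distinct points
\[
\sum_{r=1}^b\varepsilon_rK^{-r}(1,r),\qquad\varepsilon\in\{0,1\}^b .
\]
The state is $(x_0,\bar x)$, with $\bar x=(x_1,x_2)$. The block begins with $m$ \emph{writing steps} $t=1,\dots,m$:
\[
x_0(t+1)=x_0(t)+w(t),\qquad\bar x(t+1)=\bar x(t)+a_tw(t).
\]
Choose disjoint sets of sensors $P_1,P_2,P_3$, of sizes $q,1,q$. At writing step $t$, they read
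\[
P_1:\ \beta\,(x_0(t),\bar x(t)),\qquad P_2:\ \beta\,w(t),\qquad P_3:\ \beta\,(x_0(t)+w(t)),
\]
where $\beta$ is fixed below. Then come $b$ \emph{reading steps}, during which the state is constant. At reading step $r$, the target is $T_r$ and every sensor reads $M_r$, where
\[
T_r=K^rx_1,\qquad M_r=K^r(x_2-rx_1).
\]

\textbf{2) Invisible inputs have at most two impulses.} Every $k$-set meets $P_1\cup P_2\cup P_3$. Given a schedule, choose one of its sensors in this union at each writing step. Let $\beta Qw$ be the stack of their noiseless readings. There are finitely many possible matrices $Q$. If $Qw=0$, then at every writing step at least one of
\begin{equation}\label{three}
(x_0(t),\bar x(t))=0,\qquad w(t)=0,\qquad x_0(t)+w(t)=0
\end{equation}
holds. Let the first nonzero input be $w(j)=\alpha$. If there is a second, at time $j'$, then \eqref{three} forces $w(j')=-\alpha$. The state becomes $(0,\alpha(a_j-a_{j'}))\ne0$, and a third nonzero input would violate all of \eqref{three}. In every case, the writing steps end with
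\begin{equation}\label{digits}
\bar x=\alpha\sum_{r=1}^be_rK^{-r}(1,r),\qquad e_r\in\{-1,0,1\},\quad|\alpha|\le\|w\| .
\end{equation}

\textbf{3) The gain under deletion.} Consider a nonzero state of the form \eqref{digits}, and let $r_0$ be the first index with $e_{r_0}\ne0$. Then $|T_r|\le2|\alpha|K^{r-r_0}$ for all $r$. In particular, $\sum_{r\le r_0}T_r^2\le9\alpha^2$. For $r=r_0+\Delta$ with $\Delta\ge1$, we have
\[
|M_r|\ge|\alpha|K^\Delta\Big(\Delta-\sum_{i\ge1}(\Delta+i)K^{-i}\Big)\ge\tfrac12|\alpha|K^\Delta\ge\tfrac14|T_r| ,
\]
because $\sum_{i\ge1}(1+i)K^{-i}\le\frac12$ for $K\ge6$. Regard $T$ and $M$ as linear functions of the writing input. We have shown that
\begin{equation}\label{ker}
\|T(w)\|_r\le3\|w\|+4\|M(w)\|_r\qquad\text{for all }r\text{ and all }w\in\ker Q .
\end{equation}

Split a general input orthogonally as $w=w'+w''$, with $w'\in\ker Q$. The matrix $Q$ is injective on $(\ker Q)^\perp$, and $T$ and $M$ do not depend on $\beta$. We can therefore fix $\beta$ so large that $\|T(w'')\|$ and $\|M(w'')\|$ are at most $\beta|Qw|$, for all $w$ and all the possible $Q$.

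Let $n$ be invisible up to reading step $r$. Write $\nu'$ and $\nu''$ for the sensor noise of the writing and reading steps. Then $\beta|Qw|\le\|\nu'\|$ and $\|M(w)\|_r\le\|\nu''\|$. Applying \eqref{ker} to $w'$ gives
\[
\|T(w)\|_r\le3\|w\|+4\|\nu''\|+5\|\nu'\|\le\sqrt{50}\,\|n\| .
\]
This proves \eqref{two} with $\gamma=8$.

\textbf{4) The attack.} Let $w$ be a unit impulse at writing step $j$, and let $\varepsilon$ be the digit string of $a_j$. Attack $P_3$ before time $j$, $P_2$ at time $j$, and $P_1$ afterwards. At every writing step, the attacker can then make $P_1,P_2,P_3$ display $0,0,\beta$, since the two unattacked groups already show these values. These readings do not depend on $j$.

At reading step $r$,
\[
M_r=\sum_{i<r}\varepsilon_i(i-r)K^{r-i}+\sum_{i>r}\varepsilon_i(i-r)K^{r-i} .
\]
The second sum lies in $[0,2/K]$. Let the noise of each sensor cancel it, and let all other sensor noise be zero. Then $\|n\|^2\le1+4Nb/K^2\le2$, and the estimate at reading step $r$ depends only on $\varepsilon_1,\dots,\varepsilon_{r-1}$.

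The target is $T_r=\sum_{i<r}\varepsilon_iK^{r-i}+\varepsilon_r$, plus a remainder in $[0,\frac12]$. One of the two values of $\varepsilon_r$ therefore makes the error at least $\frac14$, whatever the later digits are. For a given controller, choose the digits in turn in this way. This determines $j$, and gives $\|z\|^2\ge b/16\ge(b/32)\|n\|^2$.

\textbf{5) The two plants.} The time-invariant version of a block with $b\ge32c^2$ proves statement 2.

For statement 1, run the blocks $b=1,2,\dots$ in succession, clearing the state after each. Summing \eqref{two} over the blocks gives $\gamma^v\le8$, by Lemma \ref{l3}. Attacking block $b$ alone gives $\gamma_{2q+1}^2\ge b/32$, and $b$ is arbitrary.

It remains to bound the matrix entries. Replace each step by several steps. The first stores $w$ in a fourth state variable. The next $s$ steps each double the state. The last performs the original update and produces the original readings and target, with all coefficients on the state divided by $2^s$. For $s$ large, all entries have magnitude at most $2$. The inserted steps have zero target and zero noiseless readings, and $w$ enters only at the first of them. Parts 2--4 therefore apply unchanged.\done

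\begin{remark}
By Theorem \ref{t2}, the plant of statement 1 has $\gamma_{2q}<\infty$. Its optimal gain thus becomes infinite exactly when the attacker is allowed to visit $2q+1$ sensors.
\end{remark}

\section{Numerical Examples}
\textbf{Example 1.} Let $N=3$, $q=1$ and $\sigma_i=1$. Rule \eqref{rule} is the median, and its error is at most $|\nu|$. The rule of \cite{YL} averages the two closest readings. Take honest readings $d-1$ and $d+3$, so that $|\nu|=\sqrt{10}$, and a forged reading slightly below $d+7$. The error of that rule approaches $5$. Its noise gain is therefore at least $\sqrt{10}/2\approx1.58$. By Corollary \ref{c1}, the separated architecture is optimal when the median is used instead.

\textbf{Example 2.} Give three range sensors the weights $0.2$, $0.4$ and $0.6$, which are the noise amplitudes in the platoon example of \cite{YL}, and let $q=1$. The optimal gain under a moving attack equals that of the vehicle with one secure range sensor of weight $0.6$. Improving the two better sensors does not change it. A fourth sensor of any weight up to $0.4$ lowers the equivalent weight to $(0.4^{-2}+0.6^{-2})^{-1/2}\approx0.333$.

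\textbf{Example 3.} Let $q=1$ and $N=2^b$, and apply Lemma \ref{l5} to the $N$ singletons. Each $(N-2)$-set avoids exactly two of them. The resulting time-invariant plant has $\gamma^c\le\sqrt3$ and $\gamma_q\ge\sqrt b$. For $N=16$, one fixed attacked sensor is already strictly more harmful than any two deleted sensors.

\section{Conclusion}
For discrete-time linear plants with finite-energy noise, fusion before control is lossless exactly when there is a least informative set of $N-2q$ sensors. This includes redundant measurements of one variable. For general sensors, we found the order of the worst loss relative to deletion when the attacker visits at most $q$ or at most $2q$ sensors. With $2q+1$ visited sensors, no bound exists.

The constants in Theorem \ref{t2} are not optimized, and we make no claim that its controller is efficient. The plant with infinite gain is time-varying, and our time-invariant examples have growing order. We leave open whether the loss under moving attacks is bounded over time-invariant plants of a given order.

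\end{document}
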